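\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Value of a Bundle of Perpetual Options under Knightian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the sum of $m$ exercise payoffs can be worth to an ambiguity averse decision maker who values each of them at no more than one. The factors follow a Brownian motion in dimension $d\ge2$ whose drift is only known to lie in a compact convex set. The horizon is infinite, the discount rate $r$ is positive, and the payoffs are nonnegative and lower semicontinuous. We show that the largest possible value is $m^{p+o(1)}$, where $p\in[1,\infty]$ is given by an explicit curvature formula. For a centered ball of radius $\kappa$ the exact order is $m^p$, with $p=1+\kappa/\sqrt{\kappa^2+2r}$. For a centered ellipsoid whose axis ratio exceeds $\sqrt2$, the exponent is infinite at and below a critical discount rate. For a cube, two payoffs of value one can have a sum of infinite value.
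\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 35J60, 91G80

\noindent{\bf Keywords:} $\kappa$-ambiguity, optimal stopping, multidimensional Brownian motion, subadditivity, entropy.

\section{Introduction}

An irreversible decision often triggers several payoffs at once. When the law of the underlying factors is known, valuing these payoffs separately gives an upper bound for the value of the decision, since forcing them to share an exercise date cannot help. This argument fails under Knightian uncertainty. Each payoff has its own worst case measure, whereas the bundle is evaluated under a single measure, so the payoffs hedge one another. It is not even clear that a bundle of two claims with finite values has a finite value.

The multiple priors criterion goes back to \citet{GS}, and its continuous time version with ambiguous drift to \citet{CE}. \citet{NO} applied it to irreversible investment. General theories of optimal stopping under ambiguity were developed by \citet{Ri}, \citet{CR} and \citet{BY}. For linear diffusions, \citet{Ch} represented the value as the lower envelope of a two-parameter family of functions, and pointed out that this family is not a convex cone. The work closest to ours is \citet{AC}. For a multidimensional Brownian motion whose drift lies in a Euclidean ball, they solved the problem for payoffs depending on one linear combination of the factors or on the radial part. They also considered drifts in a cube, and bounded the resulting value by the values for two balls. These reductions to one dimension are lost in general once payoffs written on different linear combinations are added. We are not aware of an earlier bound for the value of such a sum in terms of the values of its terms.

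Our objective is to find the best such bound. Let $S_m$ be the supremum of the values of sums of $m$ nonnegative lower semicontinuous payoffs, each worth at most one. For $d\ge2$, every positive discount rate and every compact convex set of drifts, we identify an exponent $p\in[1,\infty]$ such that
\[
m^p\le S_m\le C_\varepsilon m^{p+\varepsilon}\qquad(m\ge2,\ \varepsilon>0).
\]
The exponent equals one only in the absence of ambiguity. For centered balls and ellipsoids we remove the $\varepsilon$. The shape of the set of drifts turns out to be decisive: every centered ball has $p<2$, while the cube has $p=\infty$.

Section 2 states the problem and defines the exponent. Section 3 proves the lower bound by means of exponential payoffs and treats the cube. Section 4 proves the upper bound for general payoffs and treats ellipsoids. Section 5 concludes.

\section{Factor Dynamics and the Bundling Problem}

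Let $W$ be a standard Brownian motion in $\R^d$, $d\ge2$, with its usual filtration, and let $X_t=x+W_t$. Fix $r>0$ and a nonempty compact convex set $K\subset\R^d$. Write
\[
\sigma(\xi)=\max_{\theta\in K}\theta\cdot\xi,\qquad \bar\kappa=\max_{\theta\in K}|\theta|.
\]
A density generator is a progressively measurable process $\theta$ with values in $K$. Under the prior with density process $M^\theta_t=\exp(-\int_0^t\theta\cdot dW-\frac12\int_0^t|\theta|^2ds)$, the process $X$ has drift $-\theta$. A \emph{payoff} is a lower semicontinuous function $F:\R^d\to[0,\infty)$, and its value is
\[
V[F](x)=\sup_\tau\inf_\theta\E_x\big[M^\theta_\tau e^{-r\tau}F(X_\tau);\,\tau<\infty\big].
\]
The model of \citet{AC} corresponds to $K=\{|\theta|\le\kappa\}$. We study
\[
S_m=\sup\big\{V[F_1+\dots+F_m](0):\ V[F_i](0)\le1\text{ for all }i\big\}.
\]
By translation invariance, the choice of the initial state is immaterial.

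Introduce the operator and the Hamiltonian
\[
\cN u=\tfrac12\Delta u-\sigma(\nabla u)-ru,\qquad H(\xi)=\tfrac12|\xi|^2-\sigma(\xi)-r.
\]
Then $\cN e^v=e^v(\frac12\Delta v+H(\nabla v))$ and $\cN(u+w)\ge\cN u+\cN w$. If $u\in C^2$ satisfies $u\ge F$ and $\cN u\le0$, then $V[F]\le u$. Indeed, choosing $\theta_t$ to maximize $\theta\cdot\nabla u(X_t)$ makes $M_t^\theta e^{-rt}u(X_t)$ a nonnegative supermartingale. In the other direction, if $v\in C^2$ has bounded gradient, It\^o's formula gives, for every density generator,
\begin{equation}\label{ito}
M_t^\theta e^{-rt+v(X_t)}\ge e^{v(x)}M_t^{\theta-\nabla v(X)}\exp\int_0^t\big(\tfrac12\Delta v+H(\nabla v)\big)(X_s)\,ds.
\end{equation}

Our results are governed by the compact set
\begin{equation}\label{Z}
Z=\{H\le0\}=\bigcup_{\theta\in K}\big\{\xi:|\xi-\theta|^2\le|\theta|^2+2r\big\}.
\end{equation}
We have $Z=\{j\le1\}$ for the positively homogeneous function $j(\xi)=(\sqrt{\sigma(\xi)^2+2r|\xi|^2}-\sigma(\xi))/(2r)$. For $\xi\ne0$,
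\begin{equation}\label{gauge}
\sigma=\frac{|\xi|^2}{2j}-rj,\qquad H=(j-1)\Big(r+\frac{|\xi|^2}{2j}\Big).
\end{equation}

\begin{lemma}\label{basic}
(A) The payoff $e^{\xi\cdot x}$ has value $1$ at the origin if $\xi\in Z$, and value $\infty$ otherwise.

(B) If $Z$ is convex, then $j$ and $\sigma$ are locally $C^{1,1}$ on $\R^d\setminus\{0\}$, and $\nabla H\ne0$ on $\partial Z$. If, moreover, $\nabla\sigma$ is differentiable at $\zeta\in\partial Z$ and $e$ is a unit vector tangent to $\partial Z$ at $\zeta$, then
\begin{equation}\label{curv}
1-D^2\sigma(\zeta)[e,e]=D^2H(\zeta)[e,e]=(r+|\zeta|^2/2)\,D^2j(\zeta)[e,e]\ge0.
\end{equation}
\end{lemma}

\begin{proof}
If $\xi\in Z$, then $\cN e^{\xi\cdot x}\le0$, so stopping at once is optimal. Otherwise \eqref{ito} shows that stopping at time $t$ guarantees $e^{tH(\xi)}$, which tends to infinity.

By \eqref{Z}, $Z$ is the union of the closed balls of radius $\sqrt{2r}$ that it contains. If $Z$ is convex, their centers form a convex set. Thus $Z$ is an outer parallel body of a convex set and has a $C^{1,1}$ boundary. Hence $j$ is convex and locally $C^{1,1}$ off the origin, and the remaining claims follow from \eqref{gauge}.
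\end{proof}

We can now define the \emph{bundling exponent}. If $Z$ is not convex, set $p=\infty$. If $Z$ is convex, set
\begin{equation}\label{p}
p=\Big(1-\sup_{\zeta,e}D^2\sigma(\zeta)[e,e]\Big)^{-1}\in[1,\infty],
\end{equation}
where the supremum runs over the pairs $(\zeta,e)$ of Lemma \ref{basic}(B). Geometrically, $p$ is the supremum of the ratios between a radius of curvature of $\partial Z$ and the radius of the ball in \eqref{Z} that touches $\partial Z$ at the same point. Since $D^2\sigma$ is positive semidefinite and vanishes in the radial direction, $p=1$ holds exactly when $\sigma$ is linear, that is, when $K$ is a single point.

\section{Exponential Payoffs}

The lower bound only requires payoffs that each depend on one linear combination of the factors. We superpose them by a soft maximum, a device used for forced mean curvature flow by \citet{MRR}.

\begin{theorem}\label{lower}
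For every $m\ge2$ and $0<q<p$ there are $\xi_1,\dots,\xi_m\in Z$ such that the payoffs $F_i(x)=e^{\xi_i\cdot x}$ satisfy
\[
V[F_i](0)=1,\qquad V[\max_iF_i](0)\ge m^q.
\]
Consequently $S_m\ge m^p$. If $Z$ is not convex, two such payoffs can be chosen with $V[\max(F_1,F_2)](0)=\infty$.
\end{theorem}

\begin{proof}
If $\xi\notin Z$ lies between $\xi_1,\xi_2\in Z$, then $\max(F_1,F_2)\ge e^{\xi\cdot x}$ and Lemma \ref{basic}(A) applies. Assume therefore that $Z$ is convex, and choose $(\zeta,e)$ with $a:=D^2H(\zeta)[e,e]<1/q$. For small $t>0$ put
\[
\xi_i=\frac{\zeta+ite}{j(\zeta+ite)}=\zeta+ite+o(t)\in\partial Z,\qquad i=1,\dots,m.
\]
For a probability vector $\pi$, write $\bar\xi=\sum\pi_i\xi_i$ and $\Var=\frac12\sum_{i,l}\pi_i\pi_l|\xi_i-\xi_l|^2$. Split $H$ into its second order Taylor polynomial at $\zeta$ and a remainder. The polynomial contributes $(a/2+o(1))\Var$ to $\sum\pi_iH(\xi_i)-H(\bar\xi)$. The gradient of the remainder is $o(t)$ on the convex hull of the $\xi_i$. Since distinct $\xi_i$ are at least $t/2$ apart, the remainder contributes at most
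\[
o(t)\sum_{i,l}\pi_i\pi_l|\xi_i-\xi_l|=o(1)\Var
\]
in absolute value. These estimates are uniform in $\pi$. As $H(\xi_i)=0$, we can fix $t$ so that $H(\bar\xi)+\Var/(2q)\ge0$ for all $\pi$.

Now take
\[
v(x)=q\log\sum_ie^{\xi_i\cdot x/q},\qquad\pi_i(x)=e^{(\xi_i\cdot x-v(x))/q}.
\]
Then $\nabla v=\bar\xi$ and $\Delta v=\Var/q$, so $\frac12\Delta v+H(\nabla v)\ge0$. Let $\tau$ be the first time at which $\max_i\pi_i(X)\ge1-\varepsilon$. At that time $\max_iF_i\ge(1-\varepsilon)^qe^v$.

The set $\{\max_i\pi_i<1-\varepsilon\}$ lies in a finite union of slabs, so every point is within a fixed distance of a unit ball that avoids it. Under any drift with a given bound, the conditional probability of being in that ball one time unit later is bounded below, by Girsanov's theorem and the Cauchy--Schwarz inequality. Hence $\E_0[M_\tau^{\theta-\nabla v(X)};\tau\le n]\to1$ for every density generator. By \eqref{ito}, the rule $\tau$ guarantees $(1-\varepsilon)^qe^{v(0)}=(1-\varepsilon)^qm^q$. Let $\varepsilon\to0$.
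\end{proof}

Theorem \ref{lower} shows that any amount of ambiguity destroys subadditivity. Even the right to collect just one of $m$ payoffs can be worth more than their $m$ separate values together.

\subsection{Rectangular Ambiguity}

If $K$ is a polytope with more than one point, then $\sigma$ fails to be differentiable at some $\xi\ne0$. By Lemma \ref{basic}(B), $Z$ is then nonconvex for every $r$. For the cube $K=[-\kappa,\kappa]^d$ of \citet[Section 4.2]{AC}, an explicit pair is
\[
F_\pm(x)=e^{sx_1\pm\kappa x_2},\qquad s=\kappa+\sqrt{2\kappa^2+2r}.
\]
Since $H(s,\pm\kappa,0,\dots,0)=0$, each payoff is optimally exercised at once. Since $H(s,0,\dots,0)=\kappa^2/2>0$, their sum has infinite value.

\section{General Payoffs}

In this section $C$ denotes a constant that may change from line to line. It never depends on $m$ or on the payoffs and cash flows under consideration.

The equations below have the form $\frac12\Delta u+G(x,u,\nabla u)=0$ on $\R^d$. On bounded sets of $(u,\nabla u)$, the function $G$ is Lipschitz and $\partial_uG$ is negative and bounded away from zero. A subsolution makes the left side nonnegative. We use two standard facts.
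\begin{itemize}
\item Bounded sub- and supersolutions in $W^{2,s}_{\rm loc}$, $s>d$, are ordered if $G$ is globally Lipschitz in the gradient or if one of them has bounded gradient. This follows from the maximum principle of \citet{Bo}, applied to their difference minus $\varepsilon\sqrt{1+|x|^2}$.
\item If $G$ is globally Lipschitz in the gradient, there is a solution between ordered constant sub- and supersolutions. It lies in $C^2\cap W^{3,s}_{\rm loc}$ for all $s<\infty$ and has bounded first and second derivatives. This follows by exhaustion from the interior estimates in \citet{GT}.
\end{itemize}

We first replace exercise payoffs by cash flows. For bounded Lipschitz $g\ge0$, let $R[g]$ be the bounded solution of $\cN u=-g$. This is the worst case present value of the flow $g(X_t)$. Fix $\lambda>0$ with $\lambda/2-\bar\kappa-r/\lambda\ge1$, put $\Lambda=2\lambda$, and let
\[
\cG=\{g>0:\ \log g\text{ is bounded and $\Lambda$-Lipschitz}\}.
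\]
This class is closed under addition.

\begin{lemma}\label{reduction}
Let $\Phi:[0,\infty)^m\to[0,\infty)$ be continuous, nondecreasing and positively homogeneous. Suppose that
\[
R\big[\textstyle\sum g_i\big](0)\le\Phi\big(R[g_1](0),\dots,R[g_m](0)\big)\quad\text{for all }g_i\in\cG.
\]
Then $V[\sum F_i](0)\le C\,\Phi(V[F_1](0),\dots,V[F_m](0))$ for all payoffs with $V[F_i](0)<\infty$, where $C$ depends only on $d,K,r$.
\end{lemma}

\begin{proof}
\emph{Step 1: rough cash flows.} Let $a_-(t)=e^{-\lambda t}$. Let $a_+\ge0$ be smooth, equal to $e^{2\bar\kappa t}$ on $[0,1]$ and zero on $[2,\infty)$. With $c_d=2/|S^{d-1}|$, put
\[
\Gamma_\pm(x)=c_d\int_{|x|}^\infty t^{1-d}a_\pm(t)\,dt,\qquad\rho(x)=e^{-\Lambda|x|}.
\]
Then $\frac12\Delta\Gamma_\pm=-\delta_0-\frac12c_d|x|^{1-d}a_\pm'(|x|)$, $\Gamma_-\le|\nabla\Gamma_-|/\lambda$ and $\Gamma_+\le C\Gamma_-$. Hence, as measures,
\[
\tfrac12\Delta\Gamma_--\bar\kappa|\nabla\Gamma_-|-r\Gamma_-\ge-\delta_0+C^{-1}\rho,\qquad
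\tfrac12\Delta\Gamma_++\bar\kappa|\nabla\Gamma_+|\le-\delta_0+C\rho.
\]
For a compactly supported Lipschitz function $f\ge0$, it follows that
\begin{equation}\label{smooth}
\Gamma_-*f+C^{-1}R[\rho*f]\le R[f]\le\Gamma_+*f+CR[\rho*f],
\end{equation}
because the outer terms are a subsolution and a supersolution of $\cN u=-f$.

We have $\rho*f+\varepsilon\in\cG$ and $R[g+\varepsilon]=R[g]+\varepsilon/r$, so the hypothesis extends to functions of the form $\rho*f_i$. Constant flows show that $\Phi(y)\ge\sum y_i$. Apply the right inequality in \eqref{smooth} to $\sum f_i$ and the left one to each $f_i$. This gives
\begin{equation}\label{rough}
R\big[\textstyle\sum f_i\big](0)\le C\,\Phi\big(R[f_1](0),\dots,R[f_m](0)\big).
\end{equation}

\emph{Step 2: smooth payoffs.} Let $F_i\in C_c^\infty$. Following the penalty method of \citet{BL}, let $u_i\ge0$ be the bounded solution of $\cN u_i+n(F_i-u_i)^+=0$. Then $u_i=R[f_i]$, where $f_i=n(F_i-u_i)^+$ is Lipschitz with compact support. Comparison gives $u_i\ge F_i-\|\cN F_i\|_\infty/n$.

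Under every prior, $e^{-rt}u_i(X_t)$ is a bounded submartingale until $X$ enters $\{u_i\le F_i\}$. Stopping there shows that $u_i\le V[F_i]$. On the other hand, $\sum u_i\le R[\sum f_i]$ by the superadditivity of $\cN$. Thus $R[\sum f_i]+n^{-1}\sum\|\cN F_i\|_\infty$ is a supersolution of $\cN u=0$ that dominates $\sum F_i$, and hence it dominates $V[\sum F_i]$. Use \eqref{rough} and let $n\to\infty$.

\emph{Step 3: general payoffs.} Every payoff $F$ is an increasing limit of nonnegative functions $F^n\in C_c^\infty$. It suffices to show that $V[F^n](0)\uparrow V[F](0)$ for any such sequence. Fix $\tau$, put $U_n=e^{-r\tau}F^n(X_\tau)1_{\{\tau\le n\}}$, and choose $\theta^n$ with $\E_0[M_n^{\theta^n}U_n]\le V[F^n](0)+1/n$.

The processes $z^n=\theta^nM^{\theta^n}$ are bounded in $L^2(\Omega\times[0,t])$ for every $t$. Hence suitable convex combinations of $z^n,z^{n+1},\dots$ converge in all these spaces. The conditions $M=1-\int z\cdot dW\ge0$ and $z\in MK$ are convex and closed, so the limit is $\theta M^\theta$ for a density generator $\theta$. Since $U_n$ increases, $\E_0[M_l^\theta U_l]\le\lim_nV[F^n](0)$ for each $l$. Let $l\to\infty$ and take the supremum over $\tau$.
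\end{proof}

Assume from now on that $Z$ is convex. For $g\in\cG$, the function $v=\log R[g]$ solves
\begin{equation}\label{HJ}
\tfrac12\Delta v+H(\nabla v)+ge^{-v}=0.
\end{equation}
The Hamiltonian $H$ is not convex under ambiguity, and we would like to exchange it for one that is. Call $H_1:\R^d\to\R$ a \emph{substitute} for $H$ if $\nabla H_1$ is globally Lipschitz, $H_1$ has the same sign as $H$ at every point, and $\nabla H_1=\nabla H$ on $\partial Z$.

\begin{lemma}\label{stability}
Let $H_1$ be a substitute for $H$ and let $g\in\cG$. Equation \eqref{HJ} with $H_1$ in place of $H$ has a unique bounded Lipschitz solution $v=v[g]$. It satisfies $|\nabla v|\le\Lambda$ and
\[
\big|v[g]-\log R[g]\big|\le C,
\]
where $C$ depends only on $d,K,r$ and $H_1$.
\end{lemma}

\begin{proof}
Let $H_s=(1-s)H+sH_1$ for $0\le s\le1$. Since $H_s(0)<0$, equation \eqref{HJ} with $H_s$ has constant sub- and supersolutions. Making $H_s$ globally Lipschitz by a change outside $\{|\xi|\le\Lambda\}$, we obtain a bounded solution $v=v_s$. Each function $v(\cdot+y)+\Lambda|y|$ is a supersolution, so $|\nabla v|\le\Lambda$ and the change has no effect. Uniqueness follows by comparison, and $v_0=\log R[g]$.

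Put $c=ge^{-v}$, so that $\log c$ is $2\Lambda$-Lipschitz. A minimum point $y$ of $v(y)+|y-x|^2/2$ satisfies $|y-x|\le\Lambda$ and $\Delta v(y)\ge-d$. The equation bounds $c(y)$, and therefore
\begin{equation}\label{cbound}
c(x)\le C\quad\text{for all }x.
\end{equation}
The definition of a substitute and Lemma \ref{basic}(B) give $|H_1-H|\le C\dist(\cdot,\partial Z)^2$ on $\R^d$. They also give $\dist(\xi,\partial Z)\le C|H_s(\xi)|$ for $|\xi|\le\Lambda$, uniformly in $s$. By the equation and \eqref{cbound},
\begin{equation}\label{distance}
\dist(\nabla v,\partial Z)^2\le C(|D^2v|^2+c).
\end{equation}
As in Bernstein's method, put $Y=|\nabla v|^2/2$ and differentiate the equation. Almost everywhere,
\begin{equation}\label{bernstein}
\tfrac12\Delta Y+\nabla H_s(\nabla v)\cdot\nabla Y=\tfrac12|D^2v|^2-\nabla v\cdot\nabla c\ge\tfrac12|D^2v|^2-2\Lambda^2c,
\end{equation}
where the drift term is read as zero when $\nabla v=0$. By the homogeneity of $\sigma$,
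\[
H_s(\xi+y)\ge H_s(\xi)+\nabla H_s(\xi)\cdot y-C|y|^2/|\xi|\qquad(0<|\xi|\le\Lambda,\ y\in\R^d).
\]

Now let $\hat v=v+\delta(Y-3\Lambda^2-1)$ with $0<\delta\le1$. We have $|\nabla Y|\le|D^2v||\nabla v|$ and $ge^{-\hat v}\ge c+\delta(2\Lambda^2+1)c$. Combining these estimates yields, for $s'\in[0,1]$,
\[
\tfrac12\Delta\hat v+H_{s'}(\nabla\hat v)+ge^{-\hat v}
\ge\big(\tfrac\delta2-C\delta^2\big)|D^2v|^2+\delta c-C|s-s'|(|D^2v|^2+c).
\]
Fix $\delta$ small. The right side is then nonnegative whenever $|s-s'|$ is below a constant independent of $g$ and $s$. For such $s,s'$, comparison gives $v_{s'}\ge\hat v\ge v_s-C$, and the roles of $s$ and $s'$ can be exchanged. A fixed number of steps leads from $s=0$ to $s=1$.
\end{proof}

Lemma \ref{stability} says that present values depend, up to a bounded factor, only on the first order behavior of $H$ along $\partial Z$. When $p$ is finite, this leaves enough freedom to make the Hamiltonian convex.

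\begin{lemma}\label{convex}
If $p<q<\infty$, there are a substitute $H_1$ and a constant $P\ge1$ such that $P^{-1}\le D^2H_1\le P$ almost everywhere, and $D^2H_1\ge1/q$ almost everywhere in a neighborhood of $\partial Z$.
\end{lemma}

\begin{proof}
Let $\hat H=H+\mu H^2$, so that $D^2\hat H=(1+2\mu H)D^2H+2\mu\nabla H\otimes\nabla H$. On $\partial Z$, the matrix $D^2H$ is bounded and is at least $1/p$ on tangent vectors. Given $q'\in(p,q)$, we can therefore fix $\mu$ so large that $D^2\hat H\ge1/q'$ wherever it exists on $\partial Z$.

Put $J=j^2-1$. Since $D^2\sigma(t\zeta)=D^2\sigma(\zeta)/t$, we have $D^2\hat H\ge1/q$ almost everywhere on a thin shell $\{|J|\le\varepsilon\}$. By \eqref{gauge}, we may also assume that $a\le\hat H/J\le1/a$ on the shell, for some $a\in(0,1]$. The Hessian $D^2J=2\nabla j\otimes\nabla j+2jD^2j$ is homogeneous of degree zero. It is bounded and, by \eqref{curv}, uniformly positive definite.

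Consider the three functions
\[
\hat H,\qquad J_-=aJ/2-a\varepsilon/4,\qquad J_+=2J/a-a\varepsilon/4.
\]
On $\{J=0\}$, $\{J=-\varepsilon\}$ and $\{J=\varepsilon\}$, the largest of them is $\hat H$, $J_-$ and $J_+$, respectively, with a margin of at least $a\varepsilon/4$. Smooth the maximum function on $\R^3$ by an even mollifier with sufficiently small support. Let $H_1$ be this smoothed maximum of the three functions on the shell, and let $H_1=J_\pm$ on $\{\pm J\ge\varepsilon\}$.

The pieces agree near the edges of the shell, and $H_1=\hat H$ near $\partial Z$. The smoothed maximum is convex and has nonnegative partial derivatives with sum one, so $H_1$ has the stated Hessian bounds. A strictly convex function vanishing on $\partial Z$ is negative inside $Z$ and positive outside. Thus $H_1$ is a substitute.
\end{proof}

The last auxiliary result compares a cash flow with present values at distant states. Let $h(z)=\max_{\xi\in Z}\xi\cdot z$.

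\begin{lemma}\label{delay}
For $g\in\cG$ and $T\ge1$, let $w$ be the bounded solution of $\cN w-w/T=-g$. Then $w\in\cG$ and $w+R[w]/T\le R[g]$. For each $\varepsilon>0$ there is $T_\varepsilon$, independent of $g$, such that for $T\ge T_\varepsilon$
\begin{equation}\label{growth}
\log g(y+z)\le\log w(y)+h(z)+\varepsilon(T+|z|^2/T)+C\qquad(y,z\in\R^d).
\end{equation}
Here $C$ depends only on $d,K,r$.
\end{lemma}

\begin{proof}
Comparison with constants and translates gives $w\in\cG$. Superadditivity gives $\cN(w+R[w]/T)\ge-g$, which proves the second claim. The argument for \eqref{cbound} gives $g\le Cw$. It remains to show that
\[
\log w(y+z)-\log w(y)\le h(z)+\varepsilon(T+|z|^2/T).
\]
This is immediate if $|z|\ge\Lambda T/\varepsilon$. Suppose that it fails for $w_n,y_n,z_n$ with $T_n\to\infty$. The functions
\[
\omega_n(z)=T_n^{-1}\big(\log w_n(y_n+T_nz)-\log w_n(y_n)\big)
\]
are $\Lambda$-Lipschitz and satisfy $\Delta\omega_n/(2T_n)+H(\nabla\omega_n)\le1/T_n$. Along a subsequence, $\omega_n\to\omega$ locally uniformly and $z_n/T_n\to z$, with $\omega(z)\ge h(z)+\varepsilon$. Passing to the limit at minimum points shows that any smooth function touching $\omega$ from below has its gradient in $Z$ at the point of contact. As usual for viscosity inequalities, this gives $\nabla\omega\in Z$ almost everywhere. Since $\omega(0)=0$, we obtain $\omega\le h$, a contradiction.
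\end{proof}

We can now prove the main result. With a convex Hamiltonian, the logarithmic value of the bundle is the value of a control problem. We condition its optimally controlled process on which of the $m$ flows is eventually collected. This adds a drift whose expected energy is at most $\log m$, by the identity between energy and entropy familiar from \citet{Fo} and \citet{AIS}. Lemma \ref{convex} allows us to pay only $q$ per unit of energy for \emph{small} changes of drift. We therefore spread the additional drift over a long period.

\begin{theorem}\label{main}
Let $d\ge2$, $r>0$, and let $K$ be nonempty, compact and convex. If $p=\infty$, then $S_m=\infty$ for all $m\ge2$. If $p<\infty$, then for each $\varepsilon>0$ there is $C=C(d,K,r,\varepsilon)$ such that
\[
m^p\le S_m\le Cm^{p+\varepsilon}\qquad(m\ge2).
\]
The same statements hold if the sum in the definition of $S_m$ is replaced by the maximum.
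\end{theorem}

\begin{proof}
Theorem \ref{lower} gives the lower bounds. Let $p<q<\infty$ and take $H_1$ from Lemma \ref{convex}. Its Legendre transform $L$ satisfies $P^{-1}\le D^2L\le P$. There is also $\delta>0$ such that $D^2L\le q$ within distance $3\delta$ of the set $B=\nabla H_1(\partial Z)$. Since $H_1\le0$ on $Z$,
\begin{equation}\label{hL}
h(z)\le tL(z/t)\qquad(t>0).
\end{equation}
Fix $A\ge1$ and put
\[
k=\log m,\qquad\ell=Ak,\qquad T=A^2k.
\]
Take $m$ so large that $k\ge2$ and \eqref{growth} holds with $\varepsilon=A^{-3}$. The constants $C$ below do not depend on $A$.

Let $g_1,\dots,g_m\in\cG$ satisfy $R[g_i](0)\le1$, and put $g=\sum g_i$ and $\phi=v[g]$. We shall prove that
\begin{equation}\label{goal}
\phi(0)\le qk+Ck/A+C\log T.
\end{equation}
Choosing $q$ close to $p$ and then $A$ large, Lemma \ref{stability} turns \eqref{goal} into the bound $R[g](0)\le m^{p+\varepsilon}$ for all large $m$. Smaller $m$ are covered by adding further flows. Lemma \ref{reduction}, with $\Phi(y)$ a constant multiple of $m^{p+\varepsilon}\max_iy_i$, then completes the proof.

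Let $w_i$ be associated with $g_i$ as in Lemma \ref{delay}, and put $v_i=v[w_i]$. By Lemmas \ref{stability} and \ref{delay},
\begin{equation}\label{start}
w_i(0)\le1,\qquad v_i(0)\le\log T+C.
\end{equation}
Write $b=\nabla H_1(\nabla\phi)$, $c_i=g_ie^{-\phi}$ and $c=\sum c_i$. The field $b$ is Lipschitz, and $|b|\le C$.

\emph{Step 1: the initial state.} Let $(t,x_0)$ maximize $\phi(x)-tL(x/t)+dP\log t$ over $[1,T]\times\R^d$, and put $\beta_0=x_0/t$. Then $\beta_0=b(x_0)$ and $\Delta\phi(x_0)\le dP/t$. Comparison with the point $(1,0)$ gives
\begin{equation}\label{initial}
\phi(0)\le\phi(x_0)-tL(\beta_0)+C\log T.
\end{equation}
Suppose that $t<T$. The derivative in $t$ is then nonpositive, which means that $H_1(\nabla\phi(x_0))+dP/t\le0$. The equation for $\phi$ gives $c(x_0)\ge dP/(2t)\ge1/T$. By \eqref{growth}, \eqref{hL} and \eqref{start},
\[
\phi(x_0)\le\log g(x_0)+\log T\le k+tL(\beta_0)+Ck/A+C\log T.
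\]
Since $q>1$, this proves \eqref{goal}. We may therefore assume that $t=T$, so that $x_0=T\beta_0$.

\emph{Step 2: conditioning.} Let $\E^b$ refer to the diffusion $dX=b(X)dt+dW$, and define
\[
\pi_i(x)=\E_x^b\int_0^\infty e^{-\int_0^tc(X_s)ds}c_i(X_t)\,dt.
\]
Then $\sum\pi_i=1$ and $\frac12\Delta\pi_i+b\cdot\nabla\pi_i-c\pi_i+c_i=0$. Put $\eta_i=\nabla\log\pi_i$ and $\lambda_i=c_i/\pi_i$. The functions $\log\pi_i$, $\eta_i$ and $\log\lambda_i$ are bounded. These bounds depend on the flows and are used only to justify taking expectations.

Draw an index $I$ with law $\pi(x_0)$. Given $I$, let
\[
dX=(b+\eta_I)(X)\,dt+dW,\qquad X_0=x_0,
\]
and write $\eta_t=\eta_I(X_t)$. Let $\tau$ be the time at which $\int_0^t\lambda_I(X_s)ds$ reaches an independent standard exponential variable. It has exponential tails. It\^o's formula gives
\begin{equation}\label{logpi}
d\log\pi_I(X)=\big(c-\lambda_I+\tfrac12|\eta|^2\big)dt+\eta\cdot dW.
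\end{equation}
Under the diffusion with drift $b$, the Girsanov density for adding the drift $\eta_i$ equals $\pi_i(x_0)^{-1}\pi_i(X_t)\exp\int_0^t(\lambda_i-c)ds$. Hence every bounded functional $\Xi_t$ of $(X_s)_{s\le t}$ satisfies
\begin{equation}\label{mixture}
\E[\Xi_t;\,I=i,\ \tau>t]=\E^b_{x_0}\big[\Xi_te^{-\int_0^tc\,ds}\pi_i(X_t)\big].
\end{equation}
Since $\sum\pi_i=1$ and $\sum\pi_i\eta_i=0$, we obtain
\begin{equation}\label{centered}
\E\int_0^\tau c\,dt=1,\qquad\E\int_0^\tau\Xi_t\cdot\eta_t\,dt=0
\end{equation}
for every bounded vector valued process $\Xi$ that is a nonanticipating functional of $X$ alone.

Let $Q=\frac12\int_0^\tau|\eta|^2dt$. We claim that
\begin{equation}\label{entropy}
\E Q+\E\log\frac1{\pi_I(X_\tau)}=\E\log\frac1{\pi_I(x_0)}\le k,\qquad\E Q^2\le Ck^2.
\end{equation}
The first part follows from \eqref{logpi}, \eqref{centered} and $\E\int_0^\tau\lambda_Idt=1$. For the second, \eqref{logpi} gives
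\[
Q\le\log\frac1{\pi_I(x_0)}+\int_0^\tau\lambda_I\,dt-\int_0^\tau\eta\cdot dW.
\]
The first term exceeds $k+s$ with probability at most $e^{-s}$. The second is standard exponential, and the third has second moment $2\E Q\le2k$. This proves the claim.

Next apply the It\^o--Krylov formula to $e^{-\int_0^tc\,ds}|\nabla\phi(X_t)|^2/2$ under $\E^b_{x_0}$. By \eqref{bernstein} and \eqref{mixture}, $\E\int_0^\tau|D^2\phi|^2dt\le5\Lambda^2$. This is a probabilistic form of the Hessian estimate in the adjoint method of \citet{Ev} and \citet{Tr}. Together with \eqref{distance} and \eqref{centered}, it gives
\begin{equation}\label{occupation}
\E\int_0^\tau1_{\{\dist(b(X_t),B)>\delta\}}dt\le C.
\end{equation}

\emph{Step 3: spreading the drift.} Define two moving averages by
\[
\dot\beta=(b(X)-\beta)/T,\qquad\dot\alpha=(\eta-\alpha)/\ell,
\]
with initial values $\beta_0$ and $0$. The process $\beta$ is a functional of $X$ alone, and $|\beta|\le C$. From $\ell\frac d{dt}|\alpha|^2\le|\eta|^2-|\alpha|^2$ we get
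\begin{equation}\label{filter}
\ell|\alpha_t|^2+\int_0^t|\alpha|^2ds\le2Q\quad(t\le\tau),\qquad
\E\int_0^\tau|\alpha|^4dt\le\frac{4\E Q^2}\ell\le\frac{Ck}A.
\end{equation}
The process $\tilde X=X-T\beta-\ell\alpha$ starts at the origin and satisfies $d\tilde X=(\beta+\alpha)dt+dW$. Consider the bounded process
\[
\Psi=v_I(\tilde X)+TL(\beta)+\ell\,\nabla L(\beta)\cdot\alpha-\phi(X),
\]
and put $\nu=(w_Ie^{-v_I})(\tilde X)$. By \eqref{HJ} with $H_1$, the drift of $v_I(\tilde X)$ is at most $L(\beta+\alpha)-\nu$. The drift of $\phi(X)$ equals $L(b)-c+\eta\cdot\nabla\phi$. Write $D(y,\beta)=L(y)-L(\beta)-\nabla L(\beta)\cdot(y-\beta)$. Since $\nabla L$ is $P$-Lipschitz and $\ell/T=1/A$, the drift of $\Psi$ is at most
\[
D(\beta+\alpha,\beta)-D(b,\beta)+\frac PA|\alpha||b-\beta|+\eta\cdot\big(\nabla L(\beta)-\nabla\phi(X)\big)+c-\nu.
\]

The first term is at most $q|\alpha|^2/2$ if $\dist(b,B)$, $|b-\beta|$ and $|\alpha|$ are all at most $\delta$. It is always at most $P|\alpha|^2/2$. Applying Young's inequality in each of the three exceptional cases, we find that
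\[
D(\beta+\alpha,\beta)\le\frac q2|\alpha|^2+1_{\{\dist(b,B)>\delta\}}+\frac{|b-\beta|^2}{4P}+C|\alpha|^4.
\]
Moreover,
\[
D(b,\beta)\ge\frac{|b-\beta|^2}{2P},\qquad
\frac PA|\alpha||b-\beta|\le\frac{|b-\beta|^2}{4P}+\frac{P^3}{A^2}|\alpha|^2.
\]
The terms in $|b-\beta|^2$ cancel, and the integral of the term containing $\eta$ has mean zero by \eqref{centered}. Using \eqref{entropy}--\eqref{filter}, we conclude that
\begin{equation}\label{drift}
\E\Psi_\tau-\E\Psi_0\le q\,\E Q+Ck/A+C-\E\int_0^\tau\nu\,dt.
\end{equation}

\emph{Step 4: collecting the flow.} Apply \eqref{growth} with $y=\tilde X$ and $z=T\beta+\ell\alpha$. By \eqref{hL},
\[
h(z)\le TL(\beta+\alpha/A)\le TL(\beta)+\ell\,\nabla L(\beta)\cdot\alpha+P\ell|\alpha|^2/(2A).
\]
With $\mathcal E=C+C(k+\ell|\alpha|^2)/A$, it follows that
\[
\nu\ge c_I(X)e^{-\Psi-\mathcal E}\ge\lambda_I(X)\big(\log\pi_I(X)-\Psi-\mathcal E\big),
\]
where we used $c_I=\lambda_I\pi_I$ and $e^s\ge s$. Since $\lambda_I(X)$ is the intensity of $\tau$,
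\[
\E\int_0^\tau\nu\,dt\ge\E\log\pi_I(X_\tau)-\E\Psi_\tau-\E\mathcal E_\tau.
\]
Insert this into \eqref{drift}. The term $\E\Psi_\tau$ cancels, and $\E\mathcal E_\tau\le C+Ck/A$ by \eqref{filter}. As $q>1$, \eqref{entropy} now yields
\[
\phi(x_0)-TL(\beta_0)-\E v_I(0)=-\E\Psi_0\le qk+Ck/A+C.
\]
Together with \eqref{start} and \eqref{initial}, this proves \eqref{goal}.
\end{proof}

Theorem \ref{main} shows that the exponential payoffs of Section 3 are extremal as far as the exponent is concerned. It also shows that separate valuations give a uniform bound for the value of a bundle precisely when $Z$ is convex and the curvature of its boundary is bounded away from zero.

\subsection{Spherical and Ellipsoidal Ambiguity}

We now allow the degree of ambiguity to differ between the factors. In this case the exponent is explicit and the upper bound holds without loss. Convexity of $Z$ is not assumed here.

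\begin{theorem}\label{ellipsoid}
Let $d\ge2$, $r>0$ and $K=\{\theta:\sum\theta_i^2/\kappa_i^2\le1\}$, where $0<\kappa_1\le\dots\le\kappa_d$. Put
\[
r^*=\frac{\kappa_d^2(\kappa_d^2-2\kappa_1^2)}{2\kappa_1^2},\qquad
\sigma_0=\kappa_1\Big(\kappa_1+\sqrt{\kappa_1^2+2r}\Big).
\]
(A) If $r\le r^*$, then $S_2=\infty$.

\noindent(B) If $r>r^*$, then $p=\sigma_0/(\sigma_0-\kappa_d^2)$. There is $C=C(d,K,r)$ such that, for all $m$, all payoffs and all $x$,
\begin{equation}\label{triangle}
V[F_1+\dots+F_m](x)\le C\Big(\sum_{i=1}^mV[F_i](x)^{1/p}\Big)^p.
\end{equation}
In particular, $m^p\le S_m\le Cm^p$.
\end{theorem}

\begin{proof}
Here $\sigma(\xi)^2=\sum\kappa_i^2\xi_i^2$. A point $\zeta\in\partial Z$ satisfies $|\zeta|=s+\sqrt{s^2+2r}$ with $s=\sigma(\zeta/|\zeta|)\ge\kappa_1$. Hence $\sigma(\zeta)\ge\sigma_0$ and $D^2\sigma(\zeta)\le\kappa_d^2/\sigma(\zeta)\le\kappa_d^2/\sigma_0$. Equality holds on the first coordinate axis in the last coordinate direction, which is tangent to $\partial Z$ there. Furthermore, $\kappa_d^2<\sigma_0$ is equivalent to $r>r^*$. If $r\le r^*$, then $p=\infty$ whether or not $Z$ is convex, and (A) follows from Theorem \ref{lower}.

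Let $r>r^*$ and define
\[
H_1=H-\frac{((\sigma_0-\sigma)^+)^2}{2\sigma_0}.
\]
This replaces $\sigma$ by $(\sigma^2+\sigma_0^2)/(2\sigma_0)$ on the set $\{\sigma<\sigma_0\}$, which lies in the interior of $Z$. Thus $\nabla H_1$ is Lipschitz and $D^2H_1\ge1-\kappa_d^2/\sigma_0>0$ almost everywhere. It follows that $Z=\{H_1\le0\}$ is convex, that $p$ has the stated value, and that $H_1$ is a substitute with $D^2H_1\ge1/p$.

For $g_i\in\cG$, let
\[
v_i=v[g_i],\qquad\bar v=p\log\sum_ie^{v_i/p},\qquad\pi_i=e^{(v_i-\bar v)/p}\ge e^{v_i-\bar v}.
\]
Then $\nabla\bar v=\sum\pi_i\nabla v_i$ and $\Delta\bar v=\sum\pi_i\Delta v_i+p^{-1}\sum\pi_i|\nabla v_i-\nabla\bar v|^2$. Jensen's inequality for the convex function $H_1(\xi)-|\xi|^2/(2p)$ gives
\[
\tfrac12\Delta\bar v+H_1(\nabla\bar v)\le\sum_i\pi_i\big(\tfrac12\Delta v_i+H_1(\nabla v_i)\big)
=-\sum_i\pi_ig_ie^{-v_i}\le-e^{-\bar v}\sum_ig_i.
\]
By comparison, $v[\sum g_i]\le\bar v$. Lemmas \ref{stability} and \ref{reduction} now give \eqref{triangle}, and Theorem \ref{lower} gives the lower bound for $S_m$.
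\end{proof}

For the ball of radius $\kappa$ studied by \citet{AC}, case (B) always applies, and
\[
p=1+\frac{\kappa}{\sqrt{\kappa^2+2r}}\in(1,2).
\]
Their one-dimensional solutions can therefore be inserted into \eqref{triangle} to bound the value of any sum of payoffs written on different linear combinations of the factors.

More generally, the exponent is finite at every positive discount rate exactly when $\kappa_d\le\sqrt2\,\kappa_1$. For example, let $d=2$, $\kappa_1=0.1$ and $\kappa_2=0.2$. Then $p=3$ at $r=0.12$, $p=5$ at $r=0.075$, and $p=\infty$ for $r\le0.04$. Enlarging this ellipse to the disc of radius $0.2$ lowers the exponent below two. Thus, although every value decreases with the degree of ambiguity, the bundling exponent is not monotone in $K$.

\section{Conclusions}

We determined the rate at which subadditivity fails for discounted perpetual stopping of a multidimensional Brownian motion with drift in a compact convex set. The largest value of a bundle of $m$ nonnegative lower semicontinuous payoffs, each worth at most one, is $m^{p+o(1)}$. The exponent is read off from the curvature of the set $Z$, which parametrizes the exponential payoffs of finite value. It lies below two for centered balls, it can blow up at a critical discount rate for ellipsoids, and it is infinite for the cube.

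Three questions remain open. First, we have not decided whether $S_m\le Cm^p$ holds for every $K$ with a finite exponent. Second, our constants are not optimized, and the exact value of $S_2$ is unknown to us even for the ball. Third, the proofs use translation invariance throughout, so mean reverting factors would require a different approach.

\end{document}
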